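# Bahadur–Kiefer Laws for Square-Integrable Convex Losses at Almost Every Non-Degenerate Parameter Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convexity is known to deliver the first-order local expansion of the sub-gradients of a sample objective function. I show that it also determines the error in that expansion. For i.i.d. convex losses on $\mathbb R^d$ with finite second moments, at Lebesgue-almost every parameter value, the finite-dimensional distributions of the centered local sub-gradient process converge to those of a Gaussian field. Its covariance depends only on the density of the kinks of the loss. Make such a value the true one by subtracting a linear function, and suppose that the Hessian and the score variance are non-singular there. Then $n^{3/4}$ times the difference between the minimizer and its first-order approximation has a mixed normal limit, which is non-zero exactly when the kink density is. If the kink directions span $\mathbb R^d$, the expansion continues through the orders $n^{-7/8},n^{-15/16},\dots$, and its terms converge to a Markov chain. No smoothness is assumed, and stochastic equicontinuity may fail. The approximations are the usual Newton steps when the expected loss is smooth enough.

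*JEL Classification:* C10, C13.

*Keywords:* Convex functions, sub-gradients, Bahadur–Kiefer representation, one-step estimators, Chentsov field

## 1. Introduction

The first-order theory of convex objective functions is general. Point-wise convergence implies uniform convergence (Andersen and Gill, 1982), and a point-wise quadratic expansion implies asymptotic linearity of the minimizer (Pollard, 1991; Hjort and Pollard, 1993). Kemp (2020) showed that it also implies a uniform linear expansion of any measurable sub-gradient, so that one Gauss–Newton step is asymptotically equivalent to full optimization. These results give neither the size nor the distribution of the remainders.

For sample quantiles, the remainder of Bahadur (1966) has exact order $n^{-3/4}$ in probability and a mixed normal limit (Kiefer, 1967). Similar laws hold for location estimators with discontinuous scores (Jurečková and Sen, 1987) and for least absolute deviations (Arcones, 1998). The slow improvement of $k$-step location estimators with discontinuous scores was studied by Jurečková and Malý (1995). For general convex losses, Niemiro (1992) gives upper bounds under smoothness and moment conditions. To my knowledge, exact results have required either a specific loss or hypotheses on the local empirical process, as in Arcones and Mason (1997).

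I show that convexity and second moments supply what is needed at almost every parameter value. Theorem 1 identifies the local covariance of the sub-gradients, which always has the form found in quantile regression. Theorem 2 gives the limit of the local sub-gradient process. Theorem 3 gives, under non-degeneracy conditions, the limit law of the remainder of the minimizer and of every later term in its expansion. It holds even when the local process is not stochastically equicontinuous.

The proofs draw on some older ideas. Theorem 1 is a point-wise, stochastic counterpart of the fact that integrated squared increments of a function of bounded variation detect only its jumps (Poliakovsky, 2018). The limit field is of the type introduced by Chentsov (1957). The proof of Theorem 3 combines a randomization, akin to Le Cam's discretization of preliminary estimators, with a Fourier argument in the manner of Stone (1965). It then applies Kemp's theorem around a random center, on a much finer scale than $n^{-1/2}$.

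Section 2 states the theorems, Section 3 applies them to estimation, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Framework and Main Results

The following assumption is maintained throughout.

**Assumption 1.** *$\Theta\subseteq\mathbb R^d$ is non-empty, open and convex, and $X,X_1,X_2,\dots$ are i.i.d. The loss $f(\theta,x)$ is finite, convex in $\theta\in\Theta$ and measurable in $x$, and $Ef(\theta,X)^2<\infty$ for each $\theta$. The function $g(\theta,x)\in\partial f(\theta,x)$ is any jointly measurable sub-gradient.*

I usually omit the argument $X$. Let $F$ and $G$ be the expectations of $f$ and $g$, so that $G(\theta)\in\partial F(\theta)$. Let $F_n$ and $G_n$ be the corresponding sample averages, and put
$$S_n=G_n-G,\qquad B(\theta)=\operatorname{Var}g(\theta).$$
Write $\mathbb B(y,\tau)$ for an open ball and $\mathbb S$ for the unit sphere. Let $\operatorname{osc}(y,\tau)$ be the diameter of the set of all sub-gradients of $f$ at points of $\mathbb B(y,\tau)$.

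Let $U$ be a ball with closure in $\Theta$. The Lipschitz constant of $f$ on $U$ is at most a constant times the sum of $|f|$ over finitely many fixed points. It therefore has an *envelope*, meaning an upper bound $M(X)\ge1$ with $EM^2<\infty$.

The distributional Hessian $D^2f$ is a measure with positive semi-definite values. Its trace is denoted $\Delta f$. For $\Delta f$-almost every $y$, the set $\partial f(y)$ is a point or a segment (see Appendix A). Let $a(y)$ be its length and, if $a(y)>0$, let $\pm u(y)\in\mathbb S$ be its direction. Define a measure on $\Theta\times\mathbb S$ by
$$\Pi(dy,du)=E\Big[a(y)\,\Delta f(dy)\,\tfrac12\big(\delta_{u(y)}+\delta_{-u(y)}\big)(du)\Big].\tag{1}$$
It is locally finite and charges only kinks. Write the part of $\Pi$ that is absolutely continuous in $y$ as $dy\,\mu_y(du)$.

For a finite symmetric measure $\mu$ on $\mathbb S$, define
$$C(h)=\int uu'\,|\langle u,h\rangle|\,\mu(du),\qquad C(h,\bar h)=\tfrac12\{C(h)+C(\bar h)-C(h-\bar h)\}.\tag{2}$$
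Let $W$ be the centered $\mathbb R^d$-valued Gaussian field with $EW(h)W(\bar h)'=C(h,\bar h)$. It is the integral of $u\,(\mathbb 1_{\{\langle u,h\rangle>t\}}-\mathbb 1_{\{0>t\}})$ against white noise with intensity $dt\,\mu(du)$.

**Definition 1.** A point $\theta_0$ is *regular*, with Hessian $A$ and kink measure $\mu$, if there exist a ball $U$ with envelope $M$, a compact set $D\subset U$ that contains $\theta_0$ and has Lebesgue density one there, and finite constants $c_L\to0$, such that the following hold whenever $\theta_n\in D$, $\theta_n\to\theta_0$ and $0<r_n\to0$.

(R1) For every $h$,
$$r_n^{-2}\{F(\theta_n+r_nh)-F(\theta_n)-r_n\langle G(\theta_n),h\rangle\}\to\tfrac12h'Ah.$$

(R2) For every $h$, every $\varepsilon>0$ and $L=0,1,2,\dots$,
$$\limsup_n r_n^{-1}E\big[M\mathbb 1_{\{M>L\}}\operatorname{osc}(\theta_n+r_nh,\varepsilon r_n)\big]\le\varepsilon c_L.$$

(R3) If $h_n\to h$ and $\bar h_n\to\bar h$, then
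$$r_n^{-1}E\big[\{g(\theta_n+r_nh_n)-g(\theta_n)\}\{g(\theta_n+r_n\bar h_n)-g(\theta_n)\}'\big]\to C(h,\bar h).$$

**Theorem 1.** *Lebesgue-almost every $\theta_0\in\Theta$ is regular, with kink measure $\mu=\mu_{\theta_0}$.*

Fix a regular point $\theta_0$ and put $B=B(\theta_0)$,
$$Z_n=n^{1/2}S_n(\theta_0),\qquad V_n(\theta,r;h)=(n/r)^{1/2}\{S_n(\theta+rh)-S_n(\theta)\}.$$

**Theorem 2.** *Let $r_n\to0$ and $nr_n\to\infty$.*

(a) *At every regular $\theta_0$, the finite-dimensional distributions of $(Z_n,V_n(\theta_0,r_n;\cdot))$ converge to those of $(Z,W)$, where $Z\sim\mathcal N(0,B)$ is independent of $W$.*

(b) *Suppose also that $F$ has a locally Lipschitz gradient and that, for some $p>2$, $E|f(\theta)|^p<\infty$ for all $\theta$. Then, for almost every $\theta_0$, the convergence holds weakly in the uniform norm on compact sets and $W$ has continuous paths. If the envelope is bounded, this is so at every regular $\theta_0$.*

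Subtracting $\langle G(\theta_0),\theta\rangle$ from the loss makes $\theta_0$ a minimizer of $F$. It does not affect regularity, $A$, $B$ or $\mu$. With this normalization, define successive approximations to the sample minimizer by
$$\theta^{(0)}=\theta_0,\qquad\theta^{(j)}\in\arg\min_\theta\big\{F(\theta)+\langle S_n(\theta^{(j-1)}),\theta\rangle\big\}.\tag{3}$$
When $F$ is quadratic these are Newton steps, and $\theta^{(1)}=\theta_0-A^{-1}G_n(\theta_0)$. Put
$$\rho_j=n^{-1+2^{-j}},\qquad\text{so that}\quad\rho_1=n^{-1/2},\quad\rho_2=n^{-3/4},\quad\rho_3=n^{-7/8}.$$

**Theorem 3.** *Let $\theta_0$ be regular, with $G(\theta_0)=0$, and fix $k\ge1$. Suppose that:*

(i) *$A$ and $B$ are non-singular; and*

(ii) *if $k\ge2$, the support of $\mu$ spans $\mathbb R^d$.*

*Let $\hat\theta_n$ minimize $F_n$ with probability tending to one. Let $\theta^{(0)}=\theta_0$, and let the random vectors $\theta^{(1)},\dots,\theta^{(k)}$ satisfy (3) or, more generally,*
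$$\operatorname{dist}\big(-S_n(\theta^{(j-1)}),\,\partial F(\theta^{(j)})\big)=o_p(\rho_{k+1}).\tag{4}$$
*Then*
$$\left(\frac{\theta^{(1)}-\theta^{(0)}}{\rho_1},\dots,\frac{\theta^{(k)}-\theta^{(k-1)}}{\rho_k},\frac{\hat\theta_n-\theta^{(k)}}{\rho_{k+1}}\right)\Rightarrow(H_1,\dots,H_{k+1}),$$
*where $(H_j)$ is the Markov chain with*
$$H_1\sim\mathcal N(0,A^{-1}BA^{-1}),\qquad H_{j+1}\mid H_j\sim\mathcal N\big(0,A^{-1}C(H_j)A^{-1}\big).$$

**Remark 1.** The case $k=1$ gives a dichotomy. If $\mu\ne0$, then $H_2\ne0$ almost surely and the remainder has exact order $n^{-3/4}$. If $\mu=0$, it is $o_p(n^{-3/4})$. By (1), $\mu_\theta=0$ almost everywhere for a differentiable loss, however rough its gradient.

**Remark 2.** Varying $\theta_0$ by subtracting linear functions generates the M-quantiles of Koltchinskii (1997). For the absolute value loss it amounts to varying the quantile level. If $\nabla F$ is locally Lipschitz, it maps null sets to null sets, so only a null set of linear terms is excluded. Theorem 1 does not decide whether a prescribed point is regular. Proposition 2 below gives a class of models in which every point is.

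**Remark 3.** Every finite symmetric $\mu\neq0$ occurs. On the unit ball take
$$f(\theta)=\tfrac12\|\theta-\xi\|^2+\{2\mu(\mathbb S)\}^{1/2}(\langle u,\theta\rangle-t)_+,$$
where $\xi$ is standard normal, $u\sim\mu/\mu(\mathbb S)$ and $t$ is uniform on $(-1,1)$, all independent. Then $\Pi=dy\,\mu(du)$. Hence (2) lists exactly the possible limits at regular points.

**Remark 4.** The null set in Theorem 1 cannot be removed, even for quadratic $F$. Let $\Theta=(-1,1)$, let $t$ be uniform on $\Theta$, and let $J=\bigcup_{j\ge1}(1/(2j+1)!,\,1/(2j)!]$. Take
$$g(\theta)=\mathbb 1_{\{t\in J,\ t\le\theta\}}+\tfrac12\operatorname{Leb}((-1,\theta)\setminus J).$$
Then $G(\theta)=(1+\theta)/2$, but $r^{-1}E\{g(r)-g(0)\}^2=\operatorname{Leb}(J\cap(0,r))/(2r)+O(r)$ has no limit.

Convexity cannot be removed either. Take $g(\theta)=\theta+\sum_{j\ge1}2^{-j\gamma}\cos(2^j(\theta+t))$, with $t$ uniform on $(0,2\pi)$ and $0<\gamma<1/2$. Then $F$ is quadratic, but $E\{g(\theta+r)-g(\theta)\}^2\asymp r^{2\gamma}$ at every $\theta$.

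The next result shows that Theorem 3 covers problems in which the local process has no uniform limit.

**Proposition 1.** *There is a loss on $\mathbb R^2$ satisfying Assumption 1, with $A$ and $B$ non-singular at all regular points, such that $\sup_{\|h\|\le1}\|V_n(\theta_0,n^{-1/2};h)\|\to\infty$ almost surely whenever $0<\|\theta_0\|<1$.*

## 3. Relevance for Optimization Based Estimation

I use two known results here and in the appendices.

**(K)** (Kemp, 2020, Theorem 1.) If jointly measurable random convex functions on an open convex set converge point-wise in probability to a non-random differentiable function, then their measurable sub-gradients converge to its gradient, uniformly on compact sets, in extended probability.

**(P)** (Pollard, 1991; Hjort and Pollard, 1993.) Let $\Lambda_n$ be random convex functions with $\Lambda_n(v)\to\frac12v'Av$ in probability for each $v$, where $A$ is positive definite, and let $T_n=O_p(1)$. Then minimizers of $\Lambda_n(v)+\langle T_n,v\rangle$ exist with probability tending to one and equal $-A^{-1}T_n+o_p(1)$.

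In the first two corollaries, $\theta_0$ is regular, $G(\theta_0)=0$ and $A$ is non-singular. By (R1) and Lemma B.1(c), both results apply on the scale $n^{-1/2}$. They give $n^{1/2}(\hat\theta_n-\theta_0)=-A^{-1}Z_n+o_p(1)$ and Kemp's expansion
$$n^{1/2}G_n(\theta_0+n^{-1/2}\psi)-Z_n-A\psi=o_p(1),\tag{5}$$
uniformly on compact sets.

**Corollary 1.** *Suppose that $B$ is non-singular.*

(a) *If $G(\theta)=A(\theta-\theta_0)+o(\|\theta-\theta_0\|^{3/2})$, then $n^{3/4}\{\hat\theta_n-\theta_0+A^{-1}G_n(\theta_0)\}\Rightarrow H_2$.*

(b) *If $G(\theta)=A(\theta-\theta_0)+O(\|\theta-\theta_0\|^2)$ and the support of $\mu$ spans $\mathbb R^d$, then the conclusion of Theorem 3 holds for every $k$ with $\theta^{(j)}=\theta^{(j-1)}-A^{-1}G_n(\theta^{(j-1)})$.*

*Proof.* By (5) and induction, these iterates are $\theta_0+O_p(n^{-1/2})$. Also
$$G(\theta^{(j)})+S_n(\theta^{(j-1)})=G(\theta^{(j)})-G(\theta^{(j-1)})-A(\theta^{(j)}-\theta^{(j-1)}).$$
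The right side is $o_p(n^{-3/4})$ in case (a) and $O_p(n^{-1})$ in case (b). Hence (4) holds. ∎

The second corollary gives the exact error in (5) and in the equivalence of one-step and full optimization estimators.

**Corollary 2.** *Suppose that the conclusion of Theorem 2(b) holds at $\theta_0$ and that $F$ has a Lipschitz Hessian near $\theta_0$.*

(a) *The left side of (5), multiplied by $n^{1/4}$, converges weakly to $W(\psi)$ in the uniform norm on compact sets.*

(b) *Let $n^{1/2}(\tilde\theta_n-\theta_0)=n^{-1/2}\sum_ib(X_i)+o_p(1)$, with $Eb=0$ and $E\|b\|^2<\infty$, and let $\tilde A_n=A+o_p(n^{-1/4})$. Then*
$$n^{3/4}\{\tilde\theta_n-\tilde A_n^{-1}G_n(\tilde\theta_n)-\hat\theta_n\}\Rightarrow-A^{-1}\{W(\tilde H)-W(H_1)\},$$
*where $(\tilde H,H_1)$ is the joint normal limit of $n^{1/2}(\tilde\theta_n-\theta_0,\hat\theta_n-\theta_0)$ and is independent of $W$.*

*Proof.* The process in (a) equals $V_n(\theta_0,n^{-1/2};\psi)+O(n^{-1/4})$, which proves (a).

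For each coordinate vector $e$, monotonicity of sub-gradients gives
$$\langle G_n(\hat\theta_n-e/n),e\rangle\le0\le\langle G_n(\hat\theta_n+e/n),e\rangle.$$
Asymptotic equicontinuity in (a) therefore yields $G_n(\hat\theta_n)=o_p(n^{-3/4})$. Now evaluate (a) at both estimators and subtract.

For independence, let $\eta=g(\theta_0+rh)-g(\theta_0)$. By (R2) and the Cauchy–Schwarz inequality,
$$r^{-1/2}E\|b\|\|\eta\|\le L\,O(r^{1/2})+O(1)\big(E\|b\|^2\mathbb 1_{\{\|b\|>L\}}\big)^{1/2}$$
for every $L$. Hence the covariance between $b$ and $r^{-1/2}\eta$ tends to zero. ∎

A suitable $\tilde A_n$ exists under these conditions. By Theorem 2(b), difference quotients of $G_n$ at $\tilde\theta_n$ with step $n^{-1/3}$ estimate $A$ with error $O_p(n^{-1/3})$.

The kink measure also determines the effect of smoothing the loss. The next formula extends a variance reduction known for quantile regression (Kaplan and Sun, 2017; Fernandes et al., 2021).

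**Corollary 3.** *Let $q$ be a symmetric probability density with compact support. For almost every $\theta$, as $r\to0$,*
$$\operatorname{Var}\int g(\theta+rh)q(h)\,dh=B(\theta)-\frac r2\iint C(h-\bar h)q(h)q(\bar h)\,dh\,d\bar h+o(r),$$
*where $C$ is formed from $\mu_\theta$.*

*Proof.* The left side equals
$$\int B(\theta+rh)q(h)\,dh-\tfrac12\iint\operatorname{Var}\{g(\theta+rh)-g(\theta+r\bar h)\}q(h)q(\bar h)\,dh\,d\bar h.$$
By (R2), $B(\theta+v)-B(\theta)=O(\|v\|)$ at regular points. Stepanov's theorem then makes $B$ differentiable almost everywhere, and at such points the first term is $B(\theta)+o(r)$. For the second term use (R3), with (R2) providing domination. ∎

Finally, the exceptional set is empty for regression with an arbitrary convex criterion and bounded, continuously distributed responses.

**Proposition 2.** *Let $f(\theta)=\phi(y-x\theta)$, where $\phi:\mathbb R^m\to\mathbb R$ is convex, $x$ is an $m\times d$ matrix and $(y,x)$ is bounded. Suppose that $y$ has a uniformly bounded conditional density $p(\cdot\mid x)$, continuous on $\mathbb R^m$. Then every $\theta_0$ is regular.*

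For quantile regression, with $x$ a row vector, $C(h)=E[p(x\theta_0\mid x)\,x'x\,|xh|]$.

## 4. Conclusions

The first-order behavior of a convex estimation problem is described by $A$ and $B$. For i.i.d. square-integrable losses, at almost every parameter value, the next order requires only one further object, the kink measure $\mu$. When $A$ and $B$ are non-singular, these three objects give the Bahadur–Kiefer law of the minimizer. When the support of $\mu$ also spans $\mathbb R^d$, they give the joint law of an expansion accurate to $n^{-1+\varepsilon}$ for any $\varepsilon>0$. Dependent data and the degenerate cases of Theorem 3 are not covered.

## Appendix A. Proof of Theorem 1

Below, $c$ denotes a positive constant that may change between appearances.

**Lemma A.1.** *Let $e_1,\dots,e_d$ be the coordinate vectors and $\tau^*=2\sqrt d\,\tau$. If the points $y\pm\tau^*e_j$ lie in $\Theta$, then*
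$$\operatorname{osc}(y,\tau)\le\frac2\tau\sum_{j=1}^d\{f(y+\tau^*e_j)+f(y-\tau^*e_j)-2f(y)\}.$$

*Proof.* Call the sum $\Sigma$. Subtract a supporting affine function, so that $f\ge0=f(y)$. The convex hull of the points $y\pm\tau^*e_j$ contains $\mathbb B(y,2\tau)$, so $0\le f\le\Sigma$ on that ball. Every sub-gradient at a point of $\mathbb B(y,\tau)$ therefore has norm at most $\Sigma/\tau$. ∎

It suffices to prove the theorem in a ball $U'$ whose closure lies in a ball $U$ with envelope $M$.

**Step 1: the kinks of a single function.** Integrating by parts against a cut-off function gives $\Delta f(\mathbb B(y,\tau))\le cM\tau^{d-1}$ when $\mathbb B(y,2\tau)\subset U$. Hence $\Delta f(U')\le cM$, and $\Delta f$ vanishes on sets of zero $(d-1)$-dimensional Hausdorff measure. The set where $\dim\partial f\ge2$ is such a set (Alberti et al., 1992). Since $a\le2M$, it also follows that $\Pi(U'\times\mathbb S)<\infty$.

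Outside that set, the directional derivative $f'(y;v)$ equals $a(y)\langle u(y),v\rangle_+$ plus a linear function of $v$. For $y\in U'$ and small $\tau$, define
$$\omega(y,\tau)=\sup_{\|v\|\le1}\left\{\frac{f(y+\tau v)-f(y)}\tau-f'(y;v)\right\}.$$
Then $0\le\omega\le2M$. By convexity and Dini's theorem, $\omega(y,\tau)\downarrow0$ as $\tau\downarrow0$. The quantities $a$, $\pm u$ and $\omega$ are jointly measurable in $(y,x)$, since they are determined by countably many difference quotients.

If $\partial f(y)$ is a non-trivial segment, the rescaled Hessian measures at $y$ converge vaguely to $a\,uu'$ times surface measure on $u^\perp$. Hence $D^2f(\mathbb B(y,\tau))/\Delta f(\mathbb B(y,\tau))\to uu'$. The Besicovitch differentiation theorem gives
$$D^2f=uu'\,\Delta f\quad\text{on }\{a>0\}.\tag{A.1}$$

**Step 2: differentiation of expected measures.** Define $m_\tau(dy)=E[\omega(y,\tau)\Delta f(dy)]$ on $U'$. Since $EM^2<\infty$, dominated convergence gives $m_\tau(U')\downarrow0$. The densities of the absolutely continuous parts of $m_{1/j}$ therefore decrease to zero almost everywhere. For fixed $j$ we have $m_{2r}\le m_{1/j}$ when $r$ is small. Lebesgue's differentiation theorem thus gives, for almost every $\theta$,
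$$r^{-d}\,m_{2r}(\mathbb B(\theta,r))\to0.\tag{A.2}$$

Apply the same theorem to the measures $\int b(u)\Pi(dy,du)$, for $b$ in a countable dense subset of the continuous functions on $\mathbb S$. Approximation by sums of product functions then shows that, for almost every $\theta$ and every continuous $\Psi$ with compact support,
$$r^{-d}\int\Psi\Big(\frac{y-\theta}r,u\Big)\Pi(dy,du)\to\iint\Psi(z,u)\,dz\,\mu_\theta(du).\tag{A.3}$$

**Step 3: smooth contrasts.** For a smooth matrix-valued function $K$ with compact support in $\mathbb B(0,R)$, define
$$\ell_K(\varphi)=\int\operatorname{tr}\{K(z)D^2\varphi(dz)\}=\int\varphi\sum_{i,j}\partial_i\partial_jK_{ij}\,dz.$$
This functional vanishes on affine functions and is bounded by $c\sup_{\mathbb B(0,R)}|\varphi|$. Put $f_{\theta,r}(v)=f(\theta+rv)/r$ and $w_{u,t}(v)=(\langle u,v\rangle-t)_+$. I claim that, wherever (A.2) and (A.3) hold,
$$r^{-1}E[\ell_{\bar K}(f_{\theta,r})\ell_K(f_{\theta,r})]\to\iint\ell_{\bar K}(w_{u,t})\,\ell_K(w_{u,t})\,dt\,\mu_\theta(du)\tag{A.4}$$
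for any two such functions $K$ and $\bar K$.

With $z=(y-\theta)/r$, a change of variables in the second factor gives
$$r^{-1}\ell_{\bar K}(f_{\theta,r})\ell_K(f_{\theta,r})=r^{-d}\int\ell_{\bar K}(f_{\theta,r})\operatorname{tr}\{K(z)D^2f(dy)\}.\tag{A.5}$$
Now expand the first factor around the integration variable $y$. For $\Delta f$-almost every $y\in\mathbb B(\theta,Rr)$, the function $f_{\theta,r}$ is within $2R\,\omega(y,2Rr)$, on $\mathbb B(0,R)$, of an affine function plus $a(y)\langle u(y),\cdot-z\rangle_+$. Hence
$$\big|\ell_{\bar K}(f_{\theta,r})-a(y)\,\ell_{\bar K}(w_{u(y),\langle u(y),z\rangle})\big|\le c\,\omega(y,2Rr).$$
Substitute this in (A.5) and take expectations. The error is at most $cr^{-d}m_{2Rr}(\mathbb B(\theta,Rr))$, which tends to zero by (A.2). By (A.1), the main term is the left side of (A.3) with
$$\Psi(z,u)=\ell_{\bar K}(w_{u,\langle u,z\rangle})\,u'K(z)u,$$
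which is continuous and even in $u$. The integral of $u'K(z)u$ over the hyperplane $\langle u,z\rangle=t$ equals $\ell_K(w_{u,t})$. Fubini's theorem gives (A.4).

**Step 4: uniformity on a large set.** The functions $F^L=E[M\mathbb 1_{\{M>L\}}f]$ are finite and convex. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere, with Hessian equal to the density of the absolutely continuous part of its Hessian measure (Evans and Gariepy, 1992, Section 6.4). Let $A(\theta)$ and $A^L(\theta)$ be these Hessians for $F$ and $F^L$. The measures $\Delta F^L$ decrease to zero on $U'$, so $\operatorname{tr}A^L(\theta)\to0$ almost everywhere.

Let $\vartheta_\varepsilon$ be a smooth mollifier supported in $\mathbb B(0,\varepsilon)$, and write $\varphi^\varepsilon=\varphi*\vartheta_\varepsilon$. Then
$$\langle e_j,\nabla\varphi^\varepsilon(h)-\nabla\varphi^\varepsilon(0)\rangle=\ell_K(\varphi),\qquad K(z)=he_j'\int_0^1\vartheta_\varepsilon(sh-z)\,ds.\tag{A.6}$$
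Consider the countably many $K$ obtained from rational $h$ and $\varepsilon$. The left side of (A.4) is continuous in $(\theta,r)$, so Egorov's theorem applies as $r\to0$.

Egorov's and Lusin's theorems give a compact $D\subset U'$, omitting a set of arbitrarily small measure, with three properties:

- the Taylor expansions of $F$ and each $F^L$, and these instances of (A.4), hold uniformly on $D$;
- the Hessians and the limits in (A.4) are continuous on $D$;
- $\operatorname{tr}A^L\to0$ on $D$.

Almost every point of $U'$ belongs to some such $D$ and is a density point of it. Let $\theta_0$ be such a point. Then (R1) holds with $A=A(\theta_0)$. Lemma A.1 and the expansion of $F^L$ give (R2) with $c_L=8d\operatorname{tr}A^L(\theta_0)$.

For (R3), fix a rational $\varepsilon$ and a rational $h^\circ$ with $\|h^\circ-h\|<\varepsilon/2$. For large $n$, the increment $g(\theta_n+r_nh_n)-g(\theta_n)$ differs from $\nabla f_{\theta_n,r_n}^\varepsilon(h^\circ)-\nabla f_{\theta_n,r_n}^\varepsilon(0)$ by at most
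$$\operatorname{osc}(\theta_n+r_nh^\circ,\varepsilon r_n)+\operatorname{osc}(\theta_n,\varepsilon r_n).$$
Since $\operatorname{osc}^2\le2M\operatorname{osc}$, (R2) shows that the mean square of this error, divided by $r_n$, has upper limit at most $c\varepsilon$. Similarly, $\nabla w_{u,t}^\varepsilon(h^\circ)-\nabla w_{u,t}^\varepsilon(0)$ is within $c\varepsilon^{1/2}$, in $L^2(dt\,\mu(du))$, of $u(\mathbb 1_{\{\langle u,h\rangle>t\}}-\mathbb 1_{\{0>t\}})$.

Do the same for $\bar h$, apply (A.4) and (A.6), and let $\varepsilon\to0$. Then (R3) follows from the identity
$$\int(\mathbb 1_{\{s>t\}}-\mathbb 1_{\{0>t\}})(\mathbb 1_{\{\bar s>t\}}-\mathbb 1_{\{0>t\}})\,dt=\tfrac12(|s|+|\bar s|-|s-\bar s|).\qquad∎$$

## Appendix B. Proof of Theorem 2

Define
$$R_n(\theta,r;v)=r^{-2}\{(F_n-F)(\theta+rv)-(F_n-F)(\theta)-r\langle S_n(\theta),v\rangle\}.$$

**Lemma B.1.** *Let $\theta_0$ be regular. For $j=1,\dots,k$, let $\theta_{nj}\in D$ tend to $\theta_0$, and let $r_{nj}\to0$ with $nr_{nj}\to\infty$. Suppose that $r_{n,j+1}/r_{nj}\to0$ for $j<k$. Consider finitely many convergent sequences $h_n\to h$.*

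(a) *The vectors $\eta=r_{nj}^{-1/2}\{g(\theta_{nj}+r_{nj}h_n)-g(\theta_{nj})\}$ have bounded second moments, and $\lim_{L}\limsup_nE\|\eta\|^2\mathbb 1_{\{M>L\}}=0$.*

(b) *$Z_n$ and the vectors $V_n(\theta_{nj},r_{nj};h_n)$ converge jointly, together with their covariances, to $Z$ and the vectors $W_j(h)$. Here $W_1,\dots,W_k$ are independent copies of $W$, independent of $Z$.*

(c) *For each $v$, $R_n(\theta_{nj},r_{nj};v)$ has mean zero and variance $O(1/(nr_{nj}))$.*

*Proof.* An increment $\gamma$ of $g$ on the scale $r=r_{nj}$ satisfies $\|\gamma\|\le\operatorname{osc}(\theta_{nj},cr)\le2M$. Hence (R2) gives (a), and also $E[M\|\gamma\|]=O(r)$. The means of the increments are thus negligible, and (R3) gives the covariances within each scale.

If $\bar\gamma$ is an increment on a scale $\bar r=o(r)$, then
$$(r\bar r)^{-1/2}E\|\gamma\|\|\bar\gamma\|\le2(r\bar r)^{-1/2}E[M\|\bar\gamma\|]=O((\bar r/r)^{1/2})\to0.$$
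The same bound holds with $g(\theta_0)$ in place of $\gamma$ and $r=1$. The event $\|\eta\|>\varepsilon n^{1/2}$ forces $M>\varepsilon(nr)^{1/2}/2\to\infty$, so (a) implies Lindeberg's condition. This proves (b).

Finally, for $v\neq0$,
$$0\le f(\theta+rv)-f(\theta)-r\langle g(\theta),v\rangle\le r\|v\|\operatorname{osc}(\theta,2r\|v\|).$$
By (R2), the right side has second moment $O(r^3)$. This proves (c). ∎

Theorem 2(a) is a case of the lemma. For Theorem 2(b), choose the envelope with $EM^p<\infty$. The function $E[M^{p-1}f]$ is finite and convex. Let $\theta_0$ be a regular point at which it has a second-order expansion; almost every point qualifies.

Fix $R$ and write $r=r_n$. Lemma A.1 gives $E\operatorname{osc}(\theta_0,(R+1)r)^p=O(r)$. Since $\nabla F$ is Lipschitz, it also gives $E\operatorname{osc}(\theta_0+rh,\varepsilon r)\le c\varepsilon r$, uniformly in $\|h\|\le R$ and $0<\varepsilon\le1$. Hölder's inequality yields
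$$r^{-1}E\operatorname{osc}(\theta_0+rh,\varepsilon r)^2\le c\,\varepsilon^{(p-2)/(p-1)}.\tag{B.1}$$
If $M$ is bounded, the second bound alone implies (B.1).

By Theorem 19.28 of van der Vaart (1998), empirical processes indexed by classes that change with $n$ converge to a tight Gaussian process under the following conditions:

- the covariances converge;
- the class envelopes have bounded second moments and satisfy Lindeberg's condition;
- the functions are asymptotically uniformly $L^2$-continuous in a totally bounded index;
- the bracketing integrals over $(0,\delta_n)$ tend to zero whenever $\delta_n\to0$.

Apply this to each coordinate of $r^{-1/2}\{g(\theta_0+rh)-g(\theta_0)\}$, $\|h\|\le R$. The first two conditions follow from (R3) and (R2), with class envelope $r^{-1/2}\operatorname{osc}(\theta_0,(R+1)r)$. The last two follow from (B.1), which supplies $O(\varepsilon^{-d})$ brackets whose $L^2$ size is at most a constant times a positive power of $\varepsilon$. The tight limit has a continuous covariance, and hence continuous paths. ∎

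## Appendix C. Proof of Theorem 3

Write $\rho=\rho_{k+1}$ and $\delta=\rho_{k+2}$. Then $\delta=o(\rho)$, $n\delta\to\infty$ and $\rho_{j+1}^2=\rho_j/n$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

**Step 1: inverting $G$.** Apply (K) to the non-random functions in (R1). This gives
$$G(\bar\theta)-G(\theta)=A(\bar\theta-\theta)+o(\|\bar\theta-\theta\|)\quad\text{as }\theta,\bar\theta\to\theta_0\text{ in }D.\tag{C.1}$$
After intersecting $D$ with a small closed ball about $\theta_0$, the map $G$ is bi-Lipschitz on $D$.

For each $\varepsilon\in(0,1)$ and small $r$, the map $A^{-1}G$ sends $D\cap\mathbb B(\theta_0,r)$ into $\mathbb B(0,(1+\varepsilon)r)$ and multiplies its measure by at least $(1-\varepsilon)^d$. Hence $D'=G(D)$ has density one at $0$. Let $\Gamma$ be the inverse of $G|_D$ on $D'$, and put $\Gamma=\theta_0$ elsewhere.

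**Step 2: a randomized iteration.** For non-random $y=(y_1,\dots,y_k)\in\mathbb R^{kd}$, define
$$s_j=\sum_{i\le j}\rho_iy_i,\qquad t_j=\Gamma(s_j)\qquad(0\le j\le k),$$
$$Y_1=\frac{S_n(\theta_0)}{\rho_1},\qquad Y_{j+1}=\frac{S_n(t_j)-S_n(t_{j-1})}{\rho_{j+1}}=V_n\Big(t_{j-1},\rho_j;\frac{t_j-t_{j-1}}{\rho_j}\Big).$$
Fix $v\in\mathbb R^d$. Let $\Xi(y)$ stack $Y_{k+1}$ and the remainders $R_n(t_j,\rho;v)$, $0\le j\le k$.

Let $\kappa$ be a continuous symmetric density on $\mathbb R^d$ whose characteristic function $\hat\kappa$ vanishes outside the unit ball. Draw $\zeta_1,\dots,\zeta_k$ independently from $\kappa$, independently of the data, and put $\varepsilon_j=\delta/\rho_j$. Since $Y_j$ depends on $y$ only through $y_1,\dots,y_{j-1}$, the recursion
$$y_j^*=-Y_j(y^*)+\varepsilon_j\zeta_j$$
defines a random vector $y^*$. A star will denote evaluation at $y^*$. Summing the recursion gives
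$$s_j^*=-S_n(t_{j-1}^*)+\delta(\zeta_1+\dots+\zeta_j).\tag{C.2}$$

Given the data, $y^*$ has density $\prod_j\varepsilon_j^{-d}\kappa((y_j+Y_j(y))/\varepsilon_j)$. Thus, for bounded measurable $\chi$ and any vector $\lambda$,
$$E\big[\chi(y^*)e^{i\langle\lambda,\Xi^*\rangle}\big]=\int\chi(y)p_n^\lambda(y)\,dy.$$
Here, by Fourier inversion and with $Y=(Y_1,\dots,Y_k)$,
$$p_n^\lambda(y)=(2\pi)^{-kd}\int e^{i\langle\xi,y\rangle}\prod_j\hat\kappa(\varepsilon_j\xi_j)\;Ee^{i\langle\xi,Y(y)\rangle+i\langle\lambda,\Xi(y)\rangle}\,d\xi.\tag{C.3}$$
Also $|p_n^\lambda|\le p_n^0$, and $p_n^0$ is the density of $y^*$. In (C.3) the points $t_j$ are non-random, so $(Y,\Xi)$ is a sum of i.i.d. vectors.

**Step 3: the limit of (C.3).** Let $\Omega_n$ be the set of $y$ for which every $s_j$ lies in $D'$. For bounded $y_2,\dots,y_k$ and $j\geq1$, the vector $s_j/\rho_1$ is a bounded translate of $y_1$. By Step 1, $\mathbb 1_{\Omega_n}\to1$ locally in measure. Pass to a subsequence along which almost every $y$ lies in $\Omega_n$ for all large $n$.

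By Fubini's theorem, $\mu(h^\perp)=0$ for almost every $h$. Conditions (i) and (ii) therefore imply that
$$\Sigma(y)=\operatorname{diag}\big(B,\,C(A^{-1}y_1),\dots,C(A^{-1}y_{k-1})\big)$$
is positive definite for almost every $y$. Fix a $y$ with both properties. Then $t_j\to\theta_0$ in $D$, and $(t_j-t_{j-1})/\rho_j\to A^{-1}y_j$ by (C.1). By Lemma B.1, the expectation in (C.3) converges to
$$\exp\{-\tfrac12\xi'\Sigma(y)\xi-\tfrac12\lambda_1'C(A^{-1}y_k)\lambda_1\},$$
where $\lambda_1$ is the block of $\lambda$ that multiplies $Y_{k+1}$.

To pass to the limit under the integral, I need a dominating function on the region $\|\xi_j\|\le\rho_j/\delta$, $j\le k$. Apart from centering, one observation contributes to $\langle\xi,Y\rangle$ the amount
$$\alpha=\frac{\langle\xi_1,g(\theta_0)\rangle}{n\rho_1}+\sum_{j=2}^k\frac{\langle\xi_j,g(t_{j-1})-g(t_{j-2})\rangle}{n\rho_j}.$$
On this region $|\alpha|\le2kM/(n\delta)$. Let $\beta$ be the corresponding contribution to $\langle\lambda,\Xi\rangle$, so that $\operatorname{Var}\beta=O(1/n)$. Let bars denote an independent copy.

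Since $\Sigma(y)$ is positive definite, $E(\alpha-\bar\alpha)^2\ge c\|\xi\|^2/n$ for large $n$. The part of this expectation due to $\{\max(M,\bar M)>L\}$ is at most
$$4E\alpha^2\mathbb 1_{\{M>L\}}+4P(M>L)E\alpha^2.$$
By Lemma B.1(a) and $EM^2<\infty$, this is at most half the lower bound, uniformly in $\xi$, for some fixed $L$ and all large $n$. On the complementary event, $|\alpha-\bar\alpha|\le1$ for large $n$, because $n\delta\to\infty$. Since $1-\cos x\ge x^2/3$ for $|x|\le1$,
$$E[1-\cos(\alpha-\bar\alpha)]\ge c\|\xi\|^2/n.$$

The inequality $1-\cos(x+z)\ge\frac12(1-\cos x)-(1-\cos z)$ now gives
$$1-|Ee^{i(\alpha+\beta)}|^2=E[1-\cos(\alpha-\bar\alpha+\beta-\bar\beta)]\ge\frac{c\|\xi\|^2-c'}n$$
for a constant $c'$. The expectation in (C.3) is therefore at most $\exp\{(c'-c\|\xi\|^2)/2\}$ in modulus. By dominated convergence,
$$p_n^\lambda(y)\to p(y)\exp\{-\tfrac12\lambda_1'C(A^{-1}y_k)\lambda_1\},$$
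where $p(y)$ is the $\mathcal N(0,\Sigma(y))$ density evaluated at $y$.

The function $p$ is the joint density of $(AH_1,\dots,AH_k)$, so it integrates to one. Scheffé's lemma gives $p_n^0\to p$ in $L^1$. Since $|p_n^\lambda|\le p_n^0$, each $p_n^\lambda$ also converges in $L^1$. Consequently $P(y^*\in\Omega_n)\to1$, and
$$(y^*,Y_{k+1}^*)\Rightarrow(AH_1,\dots,AH_k,-AH_{k+1}),\qquad R_n(t_j^*,\rho;v)=o_p(1)\tag{C.4}$$
for each $j$ and $v$. By (C.1), it also follows that
$$(t_j^*-t_{j-1}^*)/\rho_j=A^{-1}y_j^*+o_p(1).\tag{C.5}$$

**Step 4: removing the randomization.** The points $t_j^*$ lie in $D$ and tend to $\theta_0$ in probability. By (R1) and (C.4), the convex functions
$$\Lambda_{nj}(v)=\rho^{-2}\{F_n(t_j^*+\rho v)-F_n(t_j^*)-\rho\langle G_n(t_j^*),v\rangle\}$$
converge point-wise in probability to $\frac12v'Av$. So do their counterparts with $F$ and $G$ in place of $F_n$ and $G_n$. Applying (K) to both and subtracting gives
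$$\sup_{\|v\|\le1}\|S_n(t_j^*+\rho v)-S_n(t_j^*)\|=o_p(\rho).\tag{C.6}$$

I next show by induction that $\theta^{(j)}-t_j^*=o_p(\rho)$. This is trivial for $j=0$. Suppose that it holds for $j-1$. By (4), (C.6) and (C.2), $F$ has a sub-gradient at $\theta^{(j)}$ equal to
$$-S_n(t_{j-1}^*)+o_p(\rho)=s_j^*+o_p(\rho)=G(t_j^*)+o_p(\rho).$$
Hence $(\theta^{(j)}-t_j^*)/\rho$ minimizes
$$v\mapsto\rho^{-2}\{F(t_j^*+\rho v)-F(t_j^*)-\rho\langle G(t_j^*),v\rangle\}+\langle o_p(1),v\rangle,$$
and it is $o_p(1)$ by (P). The same argument shows that the minimizers in (3) exist with probability tending to one.

Finally, (C.2) gives, with probability tending to one,
$$G_n(t_k^*)=s_k^*+S_n(t_k^*)=\rho Y_{k+1}^*+O_p(\delta).$$
The vector $(\hat\theta_n-t_k^*)/\rho$ minimizes $\Lambda_{nk}(v)+\langle G_n(t_k^*)/\rho,v\rangle$. By (P), it equals $-A^{-1}Y_{k+1}^*+o_p(1)$. Together with (C.4), (C.5) and the induction, this proves the theorem. ∎

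## Appendix D. Proofs of the Propositions

*Proof of Proposition 1.* The building block is the random supremum of hinges in Areces et al. (2026), which follows Tian and Royset (2025). I place a copy of it on every circle of dyadic radius.

For $k\ge1$, choose a countable set $\mathcal U_k$ of unit vectors, each isolated in $\mathcal U_k$, with infinitely many in every arc of length $2^{-k}$. Draw a radius $\tau=i2^{-k}\in(0,1)$, with $i$ odd, with probability $\pi_\tau=ck^{-2}2^{-k}$. Independently draw a standard normal vector $\xi$ and fair Bernoulli variables $z_u$. Put
$$f(\theta)=\tfrac12\|\theta-\xi\|^2+\sup_{u\in\mathcal U_k}z_u(\langle u,\theta\rangle-\tau)_+.$$
Assumption 1 holds, and the first term makes $A$ and $B$ non-singular.

Given $\theta_0$ and $n$, choose $k$ with $n^{-1/2}/16<2^{-k}\le n^{-1/2}/8$. Choose a radius $\tau$ of level $k$ within $2^{-k}$ of $\|\theta_0\|$. Almost surely, some $u\in\mathcal U_k$ within $2^{-k}$ of $\theta_0/\|\theta_0\|$ has $z_u=0$ in every one of the first $n$ observations that has radius $\tau$. Since $u$ is isolated, those observations are smooth near $\tau u$.

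An observation with radius $\bar\tau\ne\tau$ has second term $(\sigma(\theta)-\bar\tau)_+$, where $\sigma$ is the support function of a closed set of unit vectors. The function $\sigma$ is differentiable outside countably many rays from the origin. It equals $\bar\tau$ at no more than two points of the line $\langle u,\theta\rangle=\tau$. Otherwise it would be constant on a segment of that line, its maximizing vector there would be $u$, and $\bar\tau$ would equal $\tau$.

Hence $F_n$ is differentiable at points of this line arbitrarily close to $\tau u$. At such a point, $\langle u,G\rangle$ jumps by at least $\pi_\tau/2$ across the line, while $G_n$ is continuous. Therefore
$$\sup_{\|h\|\le1}\|V_n(\theta_0,n^{-1/2};h)\|\ge n^{3/4}\pi_\tau/4\ge c\,n^{1/4}/(\log n)^2.\qquad∎$$

*Proof of Proposition 2.* The envelope can be taken bounded. The function $F$ has the continuous Hessian $E\int p(z+x\theta\mid x)\,x'D^2\phi(dz)\,x$. With $D$ a closed ball, this gives (R1), and Lemma A.1 gives (R2).

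For a continuous density $q$ with compact support, put
$$I_r(q;v,\bar v)=r^{-1}\int q(z)\{\nabla\phi(z+rv)-\nabla\phi(z)\}\{\nabla\phi(z+r\bar v)-\nabla\phi(z)\}'\,dz.$$
The gradient $\nabla\phi$ is locally bounded and locally of bounded variation. Hence, for bounded arguments and supports, $I_r$ is bounded and Lipschitz in $(q,v,\bar v)$ uniformly in $r\le1$, using the supremum norm for $q$.

Let $\Pi_\phi$ be the measure (1) for the non-random function $\phi$. Apply Theorem 1 to the loss $s\mapsto\phi(s+\xi)$ on $\mathbb R^m$, with $\xi\sim q$. For almost every $s$, it shows that $I_r(q(\cdot-s);v,\bar v)$ converges to the covariance (2) formed from the measure $\int q(z-s)\Pi_\phi(dz,\cdot)$. The Lipschitz property extends this convergence to every $s$.

Conditionally on $x$, the left side of (R3) equals
$$x'I_{r_n}\big(p(\cdot+x\theta_n\mid x);-xh_n,-x\bar h_n\big)x.$$
Dominated convergence now gives (R3), where $\mu$ is defined by
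$$\int b\,d\mu=E\int\|x'u\|^3\,b\big(x'u/\|x'u\|\big)\,p(z+x\theta_0\mid x)\,\Pi_\phi(dz,du),$$
and the integrand is zero when $x'u=0$. ∎

## References

Alberti, G., Ambrosio, L., Cannarsa, P., 1992. On the singularities of convex functions. Manuscripta Mathematica 76, 421–435.

Andersen, P., Gill, R., 1982. Cox's regression model for counting processes: A large sample study. Annals of Statistics 10, 1100–1120.

Arcones, M.A., 1998. Second order representations of the least absolute deviation regression estimator. Annals of the Institute of Statistical Mathematics 50, 87–117.

Arcones, M.A., Mason, D.M., 1997. A general approach to Bahadur–Kiefer representations for M-estimators. Mathematical Methods of Statistics 6, 267–292.

Areces, F., Duchi, J., Sommers, M., 2026. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.

Bahadur, R.R., 1966. A note on quantiles in large samples. Annals of Mathematical Statistics 37, 577–580.

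Chentsov, N.N., 1957. Lévy Brownian motion for several parameters and generalized white noise. Theory of Probability and Its Applications 2, 265–266.

Evans, L.C., Gariepy, R.F., 1992. Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. Journal of Business and Economic Statistics 39, 338–357.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Jurečková, J., Malý, M., 1995. The asymptotics for studentized k-step M-estimators of location. Sequential Analysis 14, 229–245.

Jurečková, J., Sen, P.K., 1987. A second-order asymptotic distributional representation of M-estimators with discontinuous score functions. Annals of Probability 15, 814–823.

Kaplan, D.M., Sun, Y., 2017. Smoothed estimating equations for instrumental variables quantile regression. Econometric Theory 33, 105–157.

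Kemp, G.C.R., 2020. Uniform convergence in extended probability of sub-gradients of convex functions. Economics Letters 188, 108809.

Kiefer, J., 1967. On Bahadur's representation of sample quantiles. Annals of Mathematical Statistics 38, 1323–1342.

Koltchinskii, V.I., 1997. M-estimation, convexity and quantiles. Annals of Statistics 25, 435–477.

Niemiro, W., 1992. Asymptotics for M-estimators defined by convex minimization. Annals of Statistics 20, 1514–1533.

Poliakovsky, A., 2018. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga-type functionals. Communications in Contemporary Mathematics 20, 1750096.

Pollard, D., 1991. Asymptotics for least absolute deviation regression estimators. Econometric Theory 7, 186–199.

Stone, C., 1965. A local limit theorem for nonlattice multi-dimensional distribution functions. Annals of Mathematical Statistics 36, 546–551.

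Tian, L., Royset, J.O., 2025. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.
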